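# Identification by Quantile Crossing: $d+2$ Observations per Group for Analytic Quantile Panel Data Models with $d$-Dimensional Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage quantile estimators for panel and grouped data require the group size to diverge. We give conditions under which their targets are identified when it is fixed. Conditional quantiles are linear at every level and ranks are independent. The coefficients are unknown functions of the quantile index, the period, and a $d$-dimensional group effect that may be correlated with the regressors. We assume that they are analytic in the quantile index and smooth in the effect, that one continuous regressor has a slope that varies across quantiles, and that the coefficient curves of different groups are separated. The conditional density of the effect must extend analytically in that regressor to the real line. Then $d+2$ observations per group identify every coefficient function that is common to the groups. Outside the location-scale case, they identify the joint distribution of the regressors and all group-specific coefficient functions. No completeness condition is used, and $d$ observations are not enough. Without period effects, $d+3$ observations give identification against heterogeneity of any dimension, and a convex minimum distance estimator over a compact class is consistent.

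## 1 Introduction

Quantile regression with group effects measures how a policy changes the distribution of an outcome within a school, a county, or a person's own history. Chetverikov, Larsen and Palmer (2016) and Melly and Pons (2025) estimate such models in two stages. They run a quantile regression in each group and then relate the results to group-level variables. This is justified when the number $n$ of observations per group diverges.

Melly and Pons close with three limitations of the approach. It does not cover fixed $n$, it does not allow unrestricted time effects, and it does not describe heterogeneity between groups. Behind all three lies one question: when do small groups determine the distribution of what the first stage would deliver in infinitely large groups?

Our first contribution is an answer for the model

$$y_{ij}=\tilde x_{ij}'\theta_i(u_{ij},v_j).$$

Here the ranks $u_{ij}$ are independent, $v_j\in\mathbb R^d$ is correlated with the regressors, and the functions $\theta_i$ are unknown and may differ across periods $i$. Under analyticity, separation and curvature conditions, $n=d+2$ observations identify the joint distribution of the regressors and the entire coefficient functions of a group. The population version of every second stage is then identified as well.

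The argument uses a feature of linear quantile models that is usually seen as a defect. If a slope varies with the quantile index, the quantile lines cross somewhere outside the support of the regressor. We continue the observed characteristic function analytically to these crossing points. A Fourier inversion then produces a measure whose singular part is carried by points that lie on the coefficient curves of a single group. Dependence between the regressors and the group effect reweights this part but does not move it. In this way $d+1$ observations isolate the group effect, and one more is a draw from that group's distribution.

The second contribution concerns the dimension of the heterogeneity, which Melly and Pons leave unrestricted. Suppose that there are no period effects and that the true model has dimension $d\le n-3$. Then every model that fits the data and meets our regularity conditions implies the same distribution of coefficient functions, whatever its own dimension. The researcher need not know $d$ or specify the family of group effects. This leads to a convex minimum distance estimator that is consistent for fixed $n$ over compact classes.

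Third, we show that the conditions cannot be improved much in two directions. With $n\le d$, even a common slope can be unidentified. With a constant slope, no finite $n$ suffices in general, even for a scalar effect independent of the regressors. We leave the case $n=d+1$ open, and we obtain no convergence rate.

The closest work is Arellano and Bonhomme (2016), who identify quantile models with multivariate effects by the method of Hu and Schennach (2008). Freyberger (2018) takes a related route for interactive effects. These results use $2d+1$ periods and completeness conditions on the unknown conditional distributions. Such conditions are hard to verify and can be untestable (Canay, Santos and Shaikh, 2013). We use no completeness condition, and fewer periods when $d\ge2$. In exchange, we rely on linearity of the quantiles and on analytic dependence between the effect and one regressor, so the results are not nested.

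Other fixed-$n$ results use additive structure (Evdokimov, 2010; Canay, 2011; Arellano and Bonhomme, 2012) or deliver bounds (Rosen, 2012; Chernozhukov et al., 2013). Khan and Tamer (2026a,b) study short linear panels under stationarity and under quantile strict exogeneity. Recent work on bias correction (Arellano, Higgins and Weidner, 2026; Chiang and Wu, 2026), two-way effects (Chiang et al., 2026) and between-group quantiles (Pons, 2024; Galvao, Hounyo and Lin, 2026) lets $n$ grow.

Several ingredients are borrowed. Analytic continuation identifies random coefficient models with regressors that have small support and are independent of the coefficients (Beran and Millar, 1994; Masten, 2018). In tomography, it is well known that a singularity along a curve is seen from the lines tangent to it (Quinto, 1993). Our dimension count resembles Sontag's (2002). Vandermeulen and Scott (2019) showed for finite mixtures that one more draw per group rules out alternatives of any order. To our knowledge, it is new to use the crossing points to separate unknown structural functions from an unknown dependence between regressors and effects.

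Section 2 sets up the model, Section 3 gives the identification results, Section 4 treats estimation, and Section 5 concludes. Proofs are in Appendix A.

## 2 Model and Crossing Points

### 2.1 Quantile Model

We observe independent and identically distributed groups $j=1,\dots,m$, each with observations $i=1,\dots,n$. In a classical panel, $j$ is a person and $i$ a period. Let $x_{1ij}$ be the $K_1$ individual-level regressors, $\tilde x_{ij}=(1,x_{1ij}')'$ and $X_j=(x_{11j},\dots,x_{1nj})$. We assume that

$$y_{ij}=\tilde x_{ij}'\theta_i(u_{ij},v_j),\tag{1}$$

where $u_{1j},\dots,u_{nj}$ are independent, uniform on $(0,1)$, and independent of $(X_j,v_j)$. The right side increases in $u_{ij}$, so $\tilde x_{ij}'\theta_i(\tau,v_j)$ is the conditional $\tau$-quantile. We write

$$\vartheta_j=\big(\theta_1(\cdot,v_j),\dots,\theta_n(\cdot,v_j)\big)$$

for the coefficient functions of group $j$. Our target is the distribution of $(\vartheta_j,X_j)$, which does not depend on how $v_j$ is labeled. We say that there are *no period effects* if $\theta_1=\dots=\theta_n$.

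**Remark 1 (Group-level variables).** We condition throughout on the observed group-level regressors $x_{2j}$ and instruments, and omit them from the notation. They may enter $\theta_i$ and the distribution of $v_j$ in any way. The main model of Melly and Pons, imposed at all quantiles, is

$$Q(\tau,y_{ij}\mid x_{1ij},x_{2j},v_j)=x_{1ij}'\beta(\tau)+x_{2j}'\gamma(\tau)+\alpha(\tau,v_j).\tag{2}$$

This is (1) with intercept $x_{2j}'\gamma+\alpha$, common slopes and no period effects. Their Remark 3 lets $\beta$ and $\gamma$ depend on $v_j$, which is also a case of (1).

**Notation.** Write $x_{1ij}=(s_{ij},q_{ij}')'$, where $s_{ij}$ is a scalar continuous regressor. The regressors take values in $\mathcal X=\mathcal S\times\mathcal Q$. Here $\mathcal S$ is an open interval, which after centering contains zero. The set $\mathcal Q$ is a product of open intervals and of finite sets with at least two points, and it may be absent. Every nonempty open subset of $\mathcal X^n$ has positive probability. "Almost every $q$" refers to the product of Lebesgue and counting measures. The conditional distribution function of $y_{ij}$ is $F_i(y\mid x,v)$.

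### 2.2 Coefficient Curves and Crossing Points

For fixed $q$, the conditional quantiles are lines in $s$:

$$\tilde x'\theta_i(u,v)=a_i(u,q,v)+s\,b_i(u,v).$$

We define the *coefficient curve* and the *crossing point* by

$$c_i(u,q,v)=\big(a_i(u,q,v),\,b_i(u,v)\big)\in\mathbb R^2,\qquad r_i(u,q,v)=-\frac{\partial_ua_i(u,q,v)}{\partial_ub_i(u,v)},$$

with $r_i=\infty$ when $\partial_ub_i=0$. The quantile line of level $u$ meets its immediate neighbors at $s=r_i$. Monotonicity places this point outside $\mathcal S$. We never assume that (1) describes outcomes there.

## 3 Identification with a Fixed Group Size

### 3.1 Preliminaries: Assumptions and Examples

The first two assumptions apply to the true model and to every model with which we compare it. They allow $v_j$ to lie in any standard Borel space $\mathcal V$. We write the distribution of $v_j$ given $X_j=X$ as $w(X,v)\,\pi(dv)$, where $\pi$ is a reference probability measure. Both $w$ and $\pi$ are unknown.

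**Assumption 1 (Regularity).** For each $i$:

(i) $\theta_i$ is measurable, twice continuously differentiable in $u$, and $\tilde x'\partial_u\theta_i>0$ for all $x\in\mathcal X$.

(ii) $\int\!\!\int_0^1e^{\varepsilon|b_i(u,v)|}\,du\,\pi(dv)<\infty$ for some $\varepsilon>0$.

(iii) Let $h_i=\partial_uc_i/|\partial_uc_i|^2$ and $B_i=\sup_u|h_i|+\int_0^1|\partial_uh_i|\,du$. For each $q$, $\int B_i^n\,d\pi<\infty$.

The quantity $B_i$ is finite if the conditional density $1/\partial_ua_i$ and the ratio $\partial_ub_i/\partial_ua_i$ have bounded variation. Outcomes may be unbounded.

**Assumption 2 (Analytic dependence).** Each $w(\cdot,v)$ extends to a positive function on $(\mathbb R\times\mathcal Q)^n$. Every point of this set has a neighborhood in $(\mathbb C\times\mathcal Q)^n$ to which these functions extend continuously, holomorphically in $(s_1,\dots,s_n)$, and with a bound that is uniform in $v$.

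This is a substantive restriction, but it covers the usual specifications:

- random effects, where $w=1$;
- correlated effects with $v_j\mid X_j\sim N(\mu(X_j),\Omega)$ and polynomial $\mu$, taking $\pi=N(0,2\Omega)$;
- bounded regressors drawn independently within the group from a density proportional to $p_0(x)\exp\{\eta(v)'T(x)\}$, with $T$ polynomial, $\eta$ bounded, and any distribution of $v_j$.

The researcher need not know which of these, if any, applies.

The remaining assumptions describe the heterogeneity.

**Assumption 3 (Finite dimension).** $\mathcal V$ is an open subset of $\mathbb R^d$ with $d\ge1$. Each $\theta_i$ is infinitely differentiable in $(u,v)$ and real-analytic in $u$. For each $i$ and $v$, the slope $b_i(\cdot,v)$ is not constant.

No density is required of $\pi$. We say that $v'$ *overlaps* $v$ at $i$ if the point $c_i(u,q,v)$ lies on the curve $c_i(\cdot,q,v')$ for a set of $(u,q)$ of positive measure.

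**Assumption 4 (Separation).** For each $v$ and each nonempty $I\subset\{1,\dots,n\}$, the set of $v'\ne v$ that overlap $v$ at every $i\in I$ is covered by countably many smooth manifolds of dimension at most $d-|I|$. It is empty if $|I|>d$.

Without period effects and with $n>d$, this says only that distinct effects do not overlap. Their curves may still intersect.

**Assumption 5 (Curvature).** For each $i$ and $v$ and almost every $q$, the curve $c_i(\cdot,q,v)$ is not contained in a line.

A curve lies in a line exactly when the model is of location-scale form in $s$. We do not need Assumption 5 for coefficients that are common to all groups.

**Example 1 (Common slopes).** In model (2), let Assumption 3 hold and let the slope on $s$ be strictly monotone in $\tau$. Two curves can then meet only at the same $u$. By analyticity, Assumption 4 holds for *every* family in which distinct $v$ give distinct functions $\alpha(\cdot,v)$.

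**Example 2 (Time effects and interactive effects).** Let the conditional quantile be $x_{1ij}'\beta_i(\tau)+\lambda_i(\tau)+f_i(\tau)'v_j$, with analytic coefficients and strictly monotone slopes on $s$. Then $v'$ overlaps $v$ at $i$ only if $f_i(\cdot)'(v'-v)\equiv0$. Assumption 4 holds if, at some $\tau$, any $d$ of the vectors $f_i(\tau)$ are linearly independent.

**Example 3 (Group-specific slopes).** Let Assumption 3 hold, with continuous regressors and no period effects. Suppose that for $v'\ne v$ and almost every $u$, the vector $\theta(u,v)$ is not on the curve $\theta(\cdot,v')$. Only countably many $u'$ satisfy $b(u',v')=b(u,v)$. For each of them, equality of the intercepts $a$ confines $q$ to a null set. Hence Assumption 4 holds.

### 3.2 What the Crossing Points Reveal

Let $J\subset\{1,\dots,n\}$ be nonempty. A Borel set $A\subset(\mathbb R^2)^J$ is *thin* if, whenever all but one of its $|J|$ planar coordinates are fixed, the resulting slice has zero area. Given $(q_i)_{i\in J}$, write

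$$c_J(u,v)=\big(c_i(u_i,q_i,v)\big)_{i\in J},\qquad r_J(u,v)=\big(r_i(u_i,q_i,v)\big)_{i\in J}.$$

Given also $x_l\in\mathcal X$ for $l\notin J$, let $X[s]$ be the array with entries $(s_i,q_i)$ for $i\in J$ and $x_l$ for $l\notin J$.

**Proposition 1 (Crossing moments).** *Fix $J$, the $q_i$ and $x_l$, thresholds $y_l\in\mathbb R\cup\{\infty\}$ for $l\notin J$, a function $\chi\in C_c^\infty(\mathbb R^J)$, and a thin set $A$. The number*

$$\int\!\!\int_{(0,1)^J}1\{c_J(u,v)\in A\}\,\chi\big(r_J(u,v)\big)\,w\big(X[r_J(u,v)],v\big)\prod_{l\notin J}F_l(y_l\mid x_l,v)\,du\,\pi(dv)\tag{3}$$

*is the same in all models that satisfy Assumptions 1 and 2 and generate the same distribution of the data. The integrand is taken to be zero if a crossing point is infinite.*

The proposition does not restrict the dimension of $v$. It is informative when $c_J(u,v)$ falls in a thin set, and finite dimension makes this happen.

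Let $\Sigma_J$ be the set of all values of $c_J$. Let $\Sigma_J^\circ$ consist of the points $\sigma\in\Sigma_J$ with two properties:

- $\sigma$ arises from exactly one $v$, denoted $v_J(\sigma)$;
- each of the $|J|$ slices of $\Sigma_J$ through $\sigma$ has zero area.

**Lemma 1 ($d+1$ points determine the group effect).** *Let Assumptions 1, 3 and 4 hold, and let $|J|\ge d+1$. Then $\Sigma_J^\circ$ is thin and $v_J$ is Borel. For every $v$, we have $c_J(u,v)\in\Sigma_J^\circ$ for almost every $(u_i,q_i)_{i\in J}$.*

### 3.3 Main Result

**Theorem 1 (Identification).** *Let the true model satisfy Assumptions 1–4. Consider a second model of the form (1) that satisfies Assumptions 1 and 2 and generates the same distribution of the data. Suppose that one of the following holds.*

*(i) Case 1 (unrestricted period effects): $n\ge d+2$, and the second model satisfies Assumptions 3 and 4 with some dimension $d^*\le n-2$.*

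*(ii) Case 2 (unrestricted dimension): $n\ge d+3$, and neither model has period effects.*

*Then:*

*(a) The true distribution of $\vartheta_j$ is absolutely continuous with respect to its distribution in the second model. In particular, a coefficient function that is common to all groups in both models is the same in both.*

*(b) If the true model also satisfies Assumption 5, the two models have the same joint distribution of $(\vartheta_j,X_j)$.*

In Example 1 with a scalar effect, three observations therefore identify the whole function $\beta(\cdot)$, although the effect enters through an unknown function of the quantile index. With four observations, this remains true when competing models may have infinite-dimensional effects.

Part (b) says that small groups carry the same identifying information about $(\vartheta_j,X_j)$ as direct observation of $\vartheta_j$. Integrating over the group-level variables gives the following consequence.

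**Corollary 1 (Second-stage parameters).** *Suppose that the conditions of Theorem 1(b) hold at almost every value of the group-level variables. Then the joint distribution of the regressors, the group-level variables and the population fitted values $\tilde x_{ij}'\theta_i(\cdot,v_j)$ is identified.*

In model (2), let the instruments $z_{ij}$ be functions of these observed variables, and write $x_{ij}=(x_{1ij}',x_{2j}')'$. The conditions of Melly and Pons, that $E[z_{ij}\alpha(\tau,v_j)]=0$ and that $E[z_{ij}x_{ij}']$ has full column rank, then identify $\gamma(\tau)$ at fixed $n$. The corollary also covers average quantile effects with group-specific slopes, the between-group quantiles of Pons (2024), and the distribution across groups of any measure of conditional within-group inequality.

### 3.4 Limits of the Result

**Proposition 2 (Failure of identification).**

*(i) If $n\le d$, there are two models that satisfy Assumptions 1–5, generate the same data, and have different common slopes.*

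*(ii) If $n\le d-1$, there are two models without period effects that satisfy Assumptions 1–5, generate the same data, and have different values of $E[\theta(\tau,v_j)]$.*

*(iii) For every $n$ and $\tau$, there are two models with a constant slope that generate the same data and have different values of $E[\theta(\tau,v_j)]$. They satisfy Assumptions 1 and 2 and have analytic coefficients, no period effects, and a scalar effect independent of the regressors.*

The requirement $n\ge d+2$ in Case 1 is thus within one observation of the best possible. Part (iii) shows that variation of the slope across quantiles is a real source of identification.

## 4 Minimum Distance Estimation

Case 2 allows a search over all mixtures, without a choice of $d$. Suppose that $\mathcal X$ is bounded and that there are no period effects. If the group-level variables take finitely many values, the procedure is applied at each value.

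Let $\Theta$ be a compact set of coefficient functions in $C^2[0,1]$ with $\tilde x'\partial_u\theta\ge\varepsilon>0$ on $\mathcal X$. Let $\mathcal W$ be a set of functions that satisfy Assumption 2 uniformly and form a compact set of continuous functions on the closure of $\mathcal X^n$. For a probability measure $\Pi$ on $\Theta\times\mathcal W$, put

$$G_\Pi(y,X)=\int w(X)\prod_{i=1}^nF_\theta(y_i\mid x_i)\,\Pi(d\theta,dw),$$

where $F_\theta$ is the conditional distribution function implied by $\theta$. Let $\mathcal Y$ be a compact box whose interior contains every outcome vector that $\Theta$ can generate. With $Y_j=(y_{1j},\dots,y_{nj})$, define

$$\hat\Pi\in\arg\min_\Pi\ \frac1m\sum_{j=1}^m\int_{\mathcal Y}\big(1\{Y_j\le y\}-G_\Pi(y,X_j)\big)^2dy.\tag{4}$$

This problem is convex in $\Pi$.

**Theorem 2 (Consistency for fixed $n$).** *Let Assumptions 1–5 hold with $n\ge d+3$, and let $(\theta(\cdot,v),w(\cdot,v))\in\Theta\times\mathcal W$ for $\pi$-almost every $v$. For every continuous function $\varphi$ on $\Theta\times\overline{\mathcal X}{}^n$, almost surely as $m\to\infty$,*

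$$\frac1m\sum_{j=1}^m\int\varphi(\theta,X_j)\,w(X_j)\,\hat\Pi(d\theta,dw)\to E\big[\varphi(\theta(\cdot,v_j),X_j)\big].$$

The moments that enter a linear second stage are of this form, so they are estimated consistently without a quantile regression in any single group.

## 5 Conclusion

In linear quantile panel models that meet our analyticity, separation and curvature conditions, the group size needed for identification is governed by the dimension of the heterogeneity. Two more observations than latent dimensions suffice, even with correlated effects, group-specific slopes and unrestricted period effects.

Three questions remain. The first is whether $d+1$ observations suffice. The second is how far Assumption 2 can be weakened. The third is inference: analytic continuation is unstable, so convergence at fixed $n$ may be slow, and Theorem 2 gives no rate.

## Appendix A. Proofs

### A.1 Proof of Proposition 1: Crossing moments

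We first describe what a weight that depends on the regressor does to the Fourier transform of a measure on a curve. Fourier transforms are taken in the sense of tempered distributions, with kernel $e^{\mathrm i\xi'\sigma}$.

**Lemma 2 (Weighted curves).** *Let $c_i=(a_i,b_i):(0,1)\to\mathbb R^2$, $i=1,\dots,k$, be $C^2$ curves with $\partial_ua_i>0$ and $B_i<\infty$. Let $\mu_i$ be the distribution of $c_i(u)$ for uniform $u$. There are absolutely continuous measures $\varrho_i$ on $\mathbb R^2$, depending only on $c_i$ and giving mass at most $CB_i$ to every unit disc, with the following property. For $M\in C_c^\infty(\mathbb R^k)$, the function*

$$\Psi(\xi)=M(s)\prod_{i=1}^k\int_0^1e^{\mathrm i\xi_i'c_i(u)}du,\qquad \xi_i=(t_i,t_is_i),\ t_i\ne0,$$

*is the Fourier transform of $\Lambda+R$. Here $\Lambda$ is the image of $M(r_1(u_1),\dots,r_k(u_k))\,du$ under $u\mapsto(c_i(u_i))_{i\le k}$, and $R$ is a locally finite complex measure with*

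$$|R|\le C\|M\|_{C^N}\Big\{\bigotimes_i(\mu_i+\varrho_i)-\bigotimes_i\mu_i\Big\}.\tag{5}$$

*The constants $C$ and $N$ depend only on $k$ and on a bounded set containing the support of $M$.*

*Proof.* Let $k=1$. Put $\omega(t,ts)=M(s)$, and $\omega=0$ on the axis $t=0$. This function is smooth on $\mathbb R^2\setminus\{0\}$ and constant on lines through the origin. For $\eta\ne0$, let $\eta^\perp$ be a nonzero vector orthogonal to $\eta$, and define

$$p(\xi,\eta)=|\eta|^2\,\frac{\omega(\xi)-\omega(\eta^\perp)}{\mathrm i\,\xi'\eta}.$$

The denominator has simple zeros, and the numerator vanishes at all of them. So $p$ is smooth for $\xi,\eta\ne0$. It is positively homogeneous of degree $-1$ in $\xi$ and of degree $1$ in $\eta$. On $|\xi|=|\eta|=1$, its derivatives up to order three are bounded by $C\|M\|_{C^4}$.

Since $\partial_uc=h/|h|^2$ and $\omega(h^\perp)=M(r)$,

$$\omega(\xi)e^{\mathrm i\xi'c}=M(r)\,e^{\mathrm i\xi'c}+p(\xi,h)\,\partial_ue^{\mathrm i\xi'c}.$$

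Integrate over $u$. The first term on the right gives the Fourier transform of $\Lambda$. Integration by parts turns the second into

$$\Big[p(\xi,h)e^{\mathrm i\xi'c}\Big]_{0+}^{1-}-\int_0^1\nabla_\eta p(\xi,h)'\,\partial_uh\;e^{\mathrm i\xi'c}\,du.\tag{6}$$

The boundary terms exist because $h$ has limits at both endpoints. If a limit is zero, the term vanishes. Otherwise $\partial_uc$ is bounded near that endpoint, so $c$ converges.

A smooth function on $\mathbb R^2\setminus\{0\}$ that is homogeneous of degree $-1$ is the Fourier transform of a function bounded by $C/|\sigma|$, with $C$ controlled by two derivatives on the unit circle. Indeed, in a smooth dyadic decomposition the piece with $|\xi|\asymp2^l$ contributes at most $C2^l(1+2^l|\sigma|)^{-2}$, and these bounds sum over $l\in\mathbb Z$ to at most $C/|\sigma|$.

Hence (6) is the Fourier transform of a function bounded by

$$C\|M\|_{C^4}\int|\sigma-\sigma'|^{-1}\kappa(d\sigma').$$

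Here $\kappa$ is the image of $|\partial_uh|\,du$ under $c$, plus masses $|h(0+)|$ and $|h(1-)|$ at the ends of the curve. Its total mass is at most $2B$. Take $\varrho$ to be the measure with density $\int|\sigma-\sigma'|^{-1}\kappa(d\sigma')$.

For general $k$, expand $M$ in a Fourier series on a large cube and multiply by a product cutoff that equals one on its support. This gives $M(s)=\sum_l\prod_iM_{li}(s_i)$, where the factors have a common compact support and

$$\sum_l\prod_i\|M_{li}\|_{C^4}\le C\|M\|_{C^N}.$$

Apply the case $k=1$ to each factor and multiply out. The products of the leading terms sum to $\Lambda$, and the remaining terms satisfy (5). ∎

*Proof of Proposition 1.* Write $\varphi(v)=\prod_{l\notin J}F_l(y_l\mid x_l,v)$. For $t,s\in\mathbb R^J$, let

$$H(t,s)=\int w(X[s],v)\,\varphi(v)\prod_{i\in J}\int_0^1e^{\mathrm it_i(a_i+s_ib_i)}du_i\;\pi(dv).$$

For $s\in\mathcal S^J$, this is the expectation of $\prod_{i\in J}e^{\mathrm it_iy_{ij}}\prod_{l\notin J}1\{y_{lj}\le y_l\}$ given $X_j=X[s]$. It is continuous in all the regressors by dominated convergence. Since $X_j$ has full support, the data determine it at every point of $\mathcal X^n$.

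For fixed $t$, the function $H(t,\cdot)$ is real-analytic on $\mathbb R^J$. To see this, allow $s$ a small imaginary part. The integrand is then holomorphic and is dominated by a multiple of $\exp(\sum_i\varepsilon|b_i|/n)$, which is integrable by Assumption 1(ii) and Hölder's inequality. So the data determine $H(t,s)$ for all real $t$ and $s$.

Apply Lemma 2 for each $v$, with $M_v(s)=\chi(s)w(X[s],v)\varphi(v)$. By Assumption 2 and Cauchy's estimates, $\|M_v\|_{C^N}$ is bounded uniformly in $v$. The $\pi$-average of $\Psi_v$ is $\chi(s)H(t,s)$. The $\pi$-average $\bar\Lambda$ of $\Lambda_v$ is a finite measure, and $\bar\Lambda(A)$ is the number (3).

Let $\mathcal R$ be the $\pi$-average of the right side of (5). It is locally finite by Assumption 1(iii). Each term of (5) is a product measure with at least one absolutely continuous factor. By Fubini's theorem, $\mathcal R$ therefore vanishes on thin sets.

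Now take a second model, marked by stars, with the same data. It has the same function $\chi H$. Fourier inversion against $f\in C_c^\infty((\mathbb R^2)^J)$ gives

$$\Big|\int f\,d(\bar\Lambda-\bar\Lambda^*)\Big|\le\int|f|\,d(\mathcal R+\mathcal R^*).$$

Thus $|\bar\Lambda-\bar\Lambda^*|\le\mathcal R+\mathcal R^*$ as measures, and $\bar\Lambda(A)=\bar\Lambda^*(A)$ for every thin $A$. ∎

### A.2 Proof of Lemma 1: $d+1$ points determine the group effect

The set $\Sigma_J$ is $\sigma$-compact, and so is the set of its points that arise from two different effects. The areas of its slices are Borel functions. Hence $\Sigma_J^\circ$ is Borel, and it is thin by construction. The preimage under $v_J$ of a compact set $E$ is $\Sigma_J^\circ\cap c_J((0,1)^J\times E)$, so $v_J$ is Borel.

Fix $v$ and the discrete coordinates of the $q_i$. Let $\zeta_i\in\mathbb R^p$ collect $u_i$ and the continuous coordinates of $q_i$. Since $\partial_ua_i>0$, the equation

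$$a_i(U,q_i,v')=a_i(u_i,q_i,v)$$

has at most one solution $U$. The solution exists on an open set of $(\zeta_i,v')$, where it is smooth, and analytic in $\zeta_i$. The point $c_i(u_i,q_i,v)$ lies on the curve of $v'$ exactly when $U$ exists and

$$g_i(\zeta_i,v'):=b_i(u_i,v)-b_i(U,v')=0.$$

Suppose that $v'$ does not overlap $v$ at $i$. Then the analytic function $g_i(\cdot,v')$ vanishes to finite order at each of its zeros. Each zero therefore satisfies, for some multi-index $\nu_i$,

$$\partial_{\zeta_i}^{\nu_i}g_i=0,\qquad\nabla_{\zeta_i}\partial_{\zeta_i}^{\nu_i}g_i\ne0.\tag{7}$$

For $L\subset J$, let $Z_L$ be the set of $((\zeta_i)_{i\in L},v')$ with $v'\ne v$ and $g_i=0$ for all $i\in L$. Split $Z_L$ according to the set $I\subset L$ of indices at which $v'$ overlaps $v$. By Assumption 4, $v'$ then lies in one of countably many manifolds of dimension at most $d-|I|$. When $I$ is empty, we take $\mathcal V$ itself.

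For each $i\in L\setminus I$, (7) imposes one equation with nonzero gradient in $\zeta_i$, and no other equation involves $\zeta_i$. So $Z_L$ is covered by countably many manifolds of dimension at most

$$p|L|+(d-|I|)-(|L|-|I|)=p|L|+d-|L|.$$

Project these manifolds on $(\zeta_i)_{i\in L}\in\mathbb R^{p|L|}$. If $|L|>d$, the image is null. If $|L|=d$, Sard's theorem shows that almost every fiber in each manifold is discrete, hence countable.

Taking $L=J$ shows that, almost everywhere, $c_J(u,v)$ arises from $v$ alone. Taking $L=J\setminus\{i\}$ shows that, almost everywhere, only countably many effects are compatible with the points other than the $i$th. The $i$th slice of $\Sigma_J$ then lies in countably many curves and has zero area. ∎

### A.3 Proof of Theorem 1: Identification

Stars mark the second model. The sets $\Sigma_J^\circ$ and the maps $v_J$ always refer to the true model. We write $c$ and $r$ without a subscript when $J=\{1,\dots,n\}$.

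**Step 1: Setup.** Since $n>d$, Assumption 4 implies that $v\mapsto(\theta_i(\cdot,v))_{i\le n}$ is injective. This map is continuous on a $\sigma$-compact set, so it has a Borel image and a Borel inverse. Let $\mathcal V_1^*$ be the set of $v^*$ whose coefficient functions equal those of some $v\in\mathcal V$, and write $v=\iota(v^*)$.

Let $\bar\pi$ be the image under $\iota$ of the restriction of $\pi^*$ to $\mathcal V_1^*$. Let $\bar w(X,v)$ be the average of $w^*(X,v^*)$ under a regular conditional distribution given $\iota(v^*)=v$. It inherits positivity, continuity and analyticity from $w^*$. Put $\lambda=\pi+\bar\pi$.

Fix $(q_1,\dots,q_n)$ and define the thin set

$$A=\{\sigma\in(\mathbb R^2)^n:\ \sigma_J\in\Sigma_J^\circ\text{ for every }J\text{ with }|J|\ge d+1\}.$$

On $A$, the effect $v_J(\sigma_J)$ is the same for all such $J$. By Lemma 1 and Fubini's theorem, almost every choice of $(q_1,\dots,q_n)$ has the following properties:

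- $c(u,v)\in A$ for $du\,\lambda(dv)$-almost every $(u,v)$.
- In Case 1, for each $J$ with $|J|=n-1$, the effect $v^*$ is almost everywhere a Borel function of $c_J^*(u,v^*)$.
- Under Assumption 5, for $\lambda$-almost every $v$, no $r_i(\cdot,q_i,v)$ is constant.

We work with such a choice.

**Step 2: Only true coefficient functions contribute on $A$.** We claim that $v^*\in\mathcal V_1^*$ for almost every $(u,v^*)$ such that $c^*(u,v^*)\in A$ and $r^*(u,v^*)$ is finite.

In Case 1, take any $l$ and $J=\{1,\dots,n\}\setminus\{l\}$. In Case 2, take $l=n$ and $J=\{1,\dots,n-2\}$. In both cases $|J|\ge d+1$. Fix $x\in\mathcal X$, $y\in\mathbb R$ and a nonnegative $\chi\in C_c^\infty(\mathbb R^J)$, and set all regressors outside $J$ equal to $x$. Define the finite measure

$$P^*(du,dv^*)=1\{c_J^*\in\Sigma_J^\circ\}\,\chi(r_J^*)\,w^*(X[r_J^*],v^*)\,du\,\pi^*(dv^*),$$

and let $P$ be its counterpart in the true model. Write $f(\sigma)=F_l(y\mid x,v_J(\sigma))$ and $F^*=F_l^*(y\mid x,v^*)$. Under $P$, we have $F_l(y\mid x,v)=f(c_J)$.

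Every Borel subset of $\Sigma_J^\circ$ is thin. Proposition 1, with $k$ thresholds equal to $y$ and the others infinite, gives for every bounded Borel $\psi$

$$\int\psi(c_J^*)\,(F^*)^k\,dP^*=\int\psi(c_J)\,f(c_J)^k\,dP=\int\psi(c_J^*)\,f(c_J^*)^k\,dP^*.\tag{8}$$

The second equality is the first one for $k=0$, applied to $\psi f^k$. Equation (8) holds for $k=0,1$ in Case 1. It holds for $k=0,1,2$ in Case 2, where the two observations outside $J$ have the same conditional distribution.

In Case 1, $F^*=f^*(c_J^*)$ almost everywhere for a bounded Borel function $f^*$. Take $k=1$ and $\psi=f^*-f$. In Case 2, expand the square below and apply (8) to each term. Either way,

$$\int\big(F^*-f(c_J^*)\big)^2dP^*=0.$$

Now let $(x,y)$ range over a countable dense set, and let $\chi$ range over a sequence whose positivity sets cover $\mathbb R^J$. Since $w^*>0$, for almost every $(u,v^*)$ as in the claim,

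$$F_l^*(y\mid x,v^*)=F_l\big(y\mid x,v_J(c_J^*)\big)\quad\text{for all }(x,y).$$

The conditional quantile functions therefore agree. The vectors $\tilde x$ span $\mathbb R^{K_1+1}$, so $\theta_l^*(\cdot,v^*)=\theta_l(\cdot,v_J(c_J^*))$. In Case 2, this proves the claim. In Case 1, it holds for every $l$, and the effect on the right does not depend on $l$ because $c^*\in A$. The claim follows again.

**Step 3: Comparison of the weights.** Let

$$D(X,v)=w(X,v)\frac{d\pi}{d\lambda}(v)-\bar w(X,v)\frac{d\bar\pi}{d\lambda}(v).$$

Apply Proposition 1 with $J=\{1,\dots,n\}$ to a Borel set $A'\subset A$. By Step 2, effects outside $\mathcal V_1^*$ contribute nothing. Eff$\text{e}$cts in $\mathcal V_1^*$ have the curves and crossing points of $\iota(v^*)$. Hence

$$\int\!\!\int1\{c(u,v)\in A'\}\,\chi(r(u,v))\,D\big(X[r(u,v)],v\big)\,du\,\lambda(dv)=0.$$

Each point of $A$ has exactly one preimage under $c$: it determines $v$, and then $u$ because $\partial_ua_i>0$. Taking $A'=A\cap c(E)$ shows that the integral of $\chi D$ over any compact set $E\subset(0,1)^n\times\mathcal V$ is zero. The crossing points are finite almost everywhere, since each $b_i$ is analytic and nonconstant. Therefore

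$$D\big(X[r(u,v)],v\big)=0\quad\text{for }du\,\lambda(dv)\text{-almost every }(u,v).\tag{9}$$

As $w$ and $\bar w$ are positive, (9) shows that $\pi$ and $\bar\pi$ have the same null sets. The marginal distributions of the effects in the two models are equivalent to $\pi$ and $\pi^*$, respectively. This proves part (a).

**Step 4: Return to the support of the regressors.** Let Assumption 5 hold. For $\lambda$-almost every $v$, continuity extends (9) to every $u$ at which $r(u,v)$ is finite. Each $r_i$ depends only on $u_i$ and is a nonconstant ratio of analytic functions. So the values of $r(\cdot,v)$ include an open box in $\mathbb R^n$.

The analytic function $s\mapsto D(X[s],v)$ vanishes on this box, hence on all of $\mathbb R^n$. Thus

$$w(X,\cdot)\,\pi=\bar w(X,\cdot)\,\bar\pi$$

for all $s$ and almost all $(q_1,\dots,q_n)$. By continuity, this holds for all $X\in\mathcal X^n$.

The left side has mass one. The mass of the right side is the probability, in the second model, that $v_j^*\in\mathcal V_1^*$ given $X_j=X$. This probability is therefore one, and the two models have the same distribution of $\vartheta_j$ given $X_j$. This proves part (b). ∎

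### A.4 Proof of Proposition 2: Failure of identification

In all three parts, the regressors are independent and uniform on $(-1,1)$.

**Part (i).** Let $K_1=1$. For $\kappa\in\{0,1\}$, take

$$y_{ij}=v_{ji}+u_{ij}+s_{ij}\big(\kappa+u_{ij}^2/4\big),\qquad v_j\mid X_j\sim N\big(-\kappa(s_{1j},\dots,s_{nj},0,\dots,0)',\,I_d\big),$$

where $v_{ji}$ is the $i$th coordinate of $v_j$. Assumptions 1–3 hold with $\pi=N(0,2I_d)$. The curves are arcs of translated parabolas, and distinct translates meet in at most one point. So Assumption 5 holds, and $v'$ overlaps $v$ at $i$ only if their $i$th coordinates agree, which gives Assumption 4. The distribution of the data does not depend on $\kappa$, but the slope does.

**Part (ii).** Let $K_1=d-1$ and $\theta(u,v)=v+(u,u^2/4,0,\dots,0)'$. For $v\ne v'$ and almost every $q$, the two curves lie on distinct translates of a parabola. So Assumptions 3–5 hold.

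The $n<d$ linear equations $\tilde x_i'\mu=0$ have a nonzero solution $\mu(X)$ with polynomial entries. After multiplying $\mu$ by one of its nonzero entries, that entry is a square, so $E[\mu(X_j)]\ne0$. Let $v_j\mid X_j\sim N(\kappa\mu(X_j),I_d)$. Assumptions 1 and 2 hold as in part (i). The distribution of the data does not depend on $\kappa$, but $E[\theta(\tau,v_j)]$ does.

**Part (iii).** Let the slope be zero. For $|v|<1/2$, let $y_{ij}$ have density $1+v(2y-1)$ on $(0,1)$. The distribution of the data depends only on the first $n$ moments of $v_j$.

The quantile $\alpha(\tau,v)$ is analytic and solves $v\alpha^2+(1-v)\alpha=\tau$. No constant solves this equation for all $v$, and comparing degrees rules out every other polynomial. Let $\rho\ne0$ be the residual from the $L^2$ projection of $\alpha(\tau,\cdot)$ on the polynomials of degree at most $n$. It is bounded. For small $\varepsilon>0$, the densities $1\pm\varepsilon\rho$ for $v_j$ have the same first $n$ moments and give different values of $E[\alpha(\tau,v_j)]$. ∎

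### A.5 Proof of Theorem 2: Consistency

The probability measures on $\Theta\times\mathcal W$ form a compact metrizable set under weak convergence. The function $G_\Pi(y,X)$ is bounded and jointly continuous. By the uniform law of large numbers, the criterion in (4) converges almost surely, uniformly in $\Pi$, to a constant plus

$$E\int_{\mathcal Y}\big(G_\Pi(y,X_j)-\Pr(Y_j\le y\mid X_j)\big)^2dy.$$

This expression is continuous in $\Pi$. It vanishes at the image of $\pi$ under $v\mapsto(\theta(\cdot,v),w(\cdot,v))$, so it vanishes at every limit point $\Pi^*$ of $\hat\Pi$.

Taking $y$ at the upper corner of $\mathcal Y$ shows that $\int w(X)\,d\Pi^*=1$. Thus $\Pi^*$ defines a model with effect $v^*=(\theta,w)$ that generates the true distribution of the data. It has no period effects. It satisfies Assumptions 1 and 2 by the choice of $\Theta$ and $\mathcal W$. Theorem 1(b), Case 2, gives

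$$E\int\varphi(\theta,X_j)\,w(X_j)\,d\Pi^*=E\big[\varphi(\theta(\cdot,v_j),X_j)\big].$$

The left side is continuous in $\Pi^*$, and its sample version converges to it uniformly, by the same law of large numbers. The result follows. ∎
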